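# SHARP LIMITS OF MAJORIZING SEQUENCES UNDER RENORMING, FOR HAMMERSTEIN EQUATIONS WITH GREEN KERNEL AND POWER NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro, González and Hernández proved the semilocal convergence of Newton's method under a bound $\|F''(x)\|\le\omega(\|x\|)$. We determine how far a change of norm can improve their result, from the starting point $x_0=0$, for the equations $x=\varepsilon u+\mathcal G(a|x|^m)$. Here $\mathcal G$ is the Green operator of an interval, $a\ge0$, $u$ is positive and concave, and $m\ge2$. Equivalent norms always cover the fraction

$$\frac{m-1}{m^{m/(m-1)}}\prod_{k\ge1}(m^k-1)^{1/m^k}$$

of the range of $\varepsilon>0$ in which a solution exists, and explicit examples show that no larger fraction can be guaranteed. For $m=2$ this fraction is $0.6436\ldots$, while the sharp fraction for weighted max-norms is $1/2$. For mixed equations with exponents $2$ and $2+p$, $0<p\le1$, the best fraction lies between $0.515$ and $0.644$.

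*Keywords:* Newton's method, semilocal convergence, majorizing sequence, equivalent norm, Hammerstein's integral equation.

*AMS classification:* 45G10, 47H30, 65J15.

## §1. Introduction

Consider the equation $F(x)=0$, where $F$ is a twice continuously differentiable operator from an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$, together with Newton's method

$$x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\qquad n=0,1,2,\ldots\tag{1}$$

Kantorovich's theorem [9] needs a constant bound for $F''$. To treat integral equations where $F''$ is unbounded, Ezquerro, González and Hernández [4, Theorem 4] construct a majorizing sequence for (1), and so prove convergence to a solution, under the following conditions:

- $(C_1)$ $\Gamma_0=[F'(x_0)]^{-1}$ exists and $\|\Gamma_0\|\le\beta$;
- $(C_2)$ $\|\Gamma_0F(x_0)\|\le\eta$;
- $(C_3)$ $\|F''(x)\|\le\omega(\|x\|)$ in $\Omega$, with $\omega$ continuous and non-decreasing;
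- $(C_4)$ for some $t_0\ge\|x_0\|$, the function
$$f(t)=\int_{t_0}^t(t-r)\,\omega(r)\,dr-\frac{t-t_0}{\beta}+\frac\eta\beta,\qquad t\ge t_0,$$
attains a non-positive minimum, and $B(x_0,t^*-t_0)\subseteq\Omega$, where $t^*$ is its least zero.

These conditions are exact for the scalar equation $f(t)=0$. For an integral equation, however, they depend on the norm. In [4] the max-norm is used, and it is known since Bielecki [2] that other norms can do much better. We therefore ask how close $(C_1)$–$(C_4)$ come to the true range of solvability when the norm is chosen in the best possible way.

We study this question for the equations

$$x(s)=\varepsilon u(s)+\int_0^1G(s,t)\left[a(t)|x(t)|^m+b(t)|x(t)|^{m+p}\right]dt,\qquad s\in[0,1],\tag{2}$$

where $G(s,t)=\min\{s,t\}(1-\max\{s,t\})$, $\varepsilon>0$, $m\ge2$ and $p\in(0,1]$. We always suppose that $u,a,b$ are continuous, that $u$ is concave and strictly positive, and that $a,b\ge0$, $a\not\equiv0$. The nonlinearity treated in [4] corresponds to $m=2$, $a=1/2$, $b=1$. Every solution of (2) is positive, so the absolute values only serve to define the operator on all of $C[0,1]$.

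Let $\mathcal G$ be the integral operator with kernel $G$, and put

$$Th=\mathcal G(a|h|^m),\qquad Q(h)=Th+\mathcal G(b|h|^{m+p}),\qquad F(x)=x-\varepsilon u-Q(x).$$

Let $\varepsilon^*$ be the supremum of the values of $\varepsilon$ for which (2) has a solution. For $j=1,2,3$, let $\varepsilon_j$ be the supremum of those for which $(C_1)$–$(C_4)$ can be satisfied at $x_0=0$ when $X=C[0,1]$ carries, respectively:

1. the norm $\|h/u\|_\infty$, which is the max-norm if $u=1$;
2. some weighted max-norm $\|h/w\|_\infty$, with $w>0$ continuous;
3. some norm equivalent to the max-norm.

In each case $Y=C[0,1]$ may carry any equivalent norm, and $\Omega,\beta,\eta,\omega,t_0$ are free. Define

$$\mu=\frac{m-1}{m^{m/(m-1)}},\qquad \nu=\prod_{k\ge1}(m^k-1)^{-1/m^k},$$

$$\theta_1=\Big(1-\frac1m\Big)^{m/(m-1)},\qquad\theta_2=1-\frac1m,\qquad\theta_3=\frac\mu\nu .$$

Our main result (Theorems 6 and 9) is that, for $b=0$,

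$$\inf_{u,a}\ \frac{\varepsilon_j}{\varepsilon^*}=\theta_j,\qquad j=1,2,3.\tag{3}$$

The expansion $\log(1/\nu)=\frac{m\log m}{(m-1)^2}-\sum_{i\ge1}\frac1{i(m^{i+1}-1)}$ gives the following values.

| $m$ | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|
| $2$ | $0.25$ | $0.5$ | $0.6436\ldots$ |
| $5/2$ | $0.426\ldots$ | $0.6$ | $0.711\ldots$ |
| $3$ | $0.544\ldots$ | $0.666\ldots$ | $0.755\ldots$ |

For $m=2$ and arbitrary $b$ we prove $\varepsilon_3\ge0.515\,\varepsilon^*$, and that no constant above $0.6436\ldots$ is possible. We do not determine the exact constant in this mixed case. For quadratic equations we also obtain a sharp converse of Kantorovich's theorem, valid for a class of starting points (Corollary 8).

The upper bounds use only one consequence of $(C_1)$–$(C_4)$, inequality (11) below. They therefore apply to the majorant theorems of Wang [12] and Ferreira and Svaiter [5] as well. They limit these criteria, not Newton's method itself, and do not concern order arguments such as those of [11].

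The closest earlier results concern the solvability of (2) with $b=0$, for which Baras and Pierre [1] gave an exact criterion by duality. Put

$$\rho=\|Tu/u\|_\infty,\qquad\bar\varepsilon=((m-1)\rho)^{-1/(m-1)},\qquad N(h)=\limsup_{k\to\infty}\|T^kh\|_\infty^{1/m^k}.$$

Kalton and Verbitsky [8] and Brezis and Cabré [3] proved the two sides of $\theta_1\bar\varepsilon\le\varepsilon^*\le\bar\varepsilon$, and the upper bound is known to be sharp (see [6]). The case $j=1$ of (3) is essentially a restatement of their work. The growth rate of the iterates $T^kh$ is used in [8] to decide solvability for some $\varepsilon>0$, and Grigor'yan and Verbitsky [7] bound these iterates from below.

Our main new ingredient is a matching bound from above. Solvability bounds every iterate, the inequality of Brezis and Cabré being the bound for the first one (Lemma 2b). In particular we obtain $\mu\le\varepsilon^*N(u)\le\nu$. For $m=2$ this locates $\varepsilon^*$ within a factor $1.56$, where the pair of bounds above leaves a factor $4$.

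In what follows, inequalities between functions are pointwise, and $B(x,r)$ is the open ball. A *lattice norm* is one for which $|g|\le|h|$ implies $\|g\|\le\|h\|$. We write

$$d_k=\frac{m^k-1}{m-1},\qquad c_0=1,\qquad c_k=\frac{c_{k-1}^m}{m^k-1}\quad(k\ge1),$$

so that $d_{k+1}=md_k+1$ and $c_k^{1/m^k}\to\nu$.

## §2. Semilocal convergence in an arbitrary norm

Recall that $v=\mathcal Gg$ solves $-v''=g$, $v(0)=v(1)=0$. We use the identity

$$\max_{t\ge0}\,(t-\kappa t^m)=\mu\,\kappa^{-1/(m-1)},\qquad\kappa>0.\tag{4}$$

We also use that (2) is solvable whenever it has a continuous *supersolution* $z\ge\varepsilon u+Q(z)$. Indeed, the successive approximations from $0$ increase, stay below $z$, and converge uniformly because $\mathcal G$ is compact.

Five lemmas precede the main theorem. The first is a vector form of the chain-rule inequality used in [3, 6].

**Lemma 1.** *Let $C\subseteq\mathbb R^d$ be a convex cone. Let $V$ be of class $C^1$ near $C$, and convex and positively homogeneous of degree one on $C$. Suppose that $Z=ue+\mathcal G\Phi$ takes values in $C$, where $e\in C$ and $\Phi:[0,1]\to\mathbb R^d$ is continuous. Then*

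$$V(Z)\le V(e)\,u+\mathcal G\big(\nabla V(Z)\cdot\Phi\big).$$

*Proof.* Put $g=\nabla V(Z)\cdot\Phi$ and fix $\delta>0$. The function $\phi=V(Z)-V(e)u-\mathcal G(g+\delta)$ vanishes at $0$ and $1$. Suppose that it has a positive maximum at $s_0\in(0,1)$, and let $\ell=\nabla V(Z(s_0))$.

By convexity and homogeneity, $\ell\cdot z\le V(z)$ on $C$, with equality at $Z(s_0)$. Hence

$$\ell\cdot Z-V(e)u-\mathcal G(g+\delta)=-(V(e)-\ell\cdot e)\,u+\mathcal G(\ell\cdot\Phi-g-\delta)$$

also has a maximum at $s_0$. The first term on the right is convex. The second is of class $C^2$, with second derivative $\delta$ at $s_0$. The sum is thus strictly convex near $s_0$, a contradiction. So $\phi\le0$, and we let $\delta\to0$. □

In particular, let $\varphi$ be concave and of class $C^1$ on an open interval that contains a number $\sigma$ and the values of $v/u$, where $v=\sigma u+\mathcal Gg$. Taking $V(y,\xi)=-y\,\varphi(\xi/y)$ and $Z=(u,v)$, we get

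$$u\,\varphi(v/u)\ge\varphi(\sigma)\,u+\mathcal G\big(\varphi'(v/u)\,g\big).\tag{5}$$

Next, we estimate the iterates of $T$. Part a) is essentially [7, Corollary 2.8].

**Lemma 2.**

*a) For $k\ge1$, $T^ku\ge c_k\,u\,\big((m-1)Tu/u\big)^{d_k}$. Consequently $N(u)\ge\nu/\bar\varepsilon$.*

*b) If $x=u+Tx$ for some $x\in C[0,1]$, then for all $k\ge0$*

$$T^ku\le c_k\,u\qquad\text{and}\qquad T^ku\le\nu^{\,m^k-1}x.\tag{6}$$

*Proof.* For a), there is equality when $k=1$. Inequality (5) with $v=(m-1)Tu$, $\sigma=0$ and $\varphi(r)=-|r|^{d_{k+1}}$ gives

$$u\,(v/u)^{d_{k+1}}\le(m^{k+1}-1)\,T\big(u\,(v/u)^{d_k}\big),$$

which yields the induction step. Evaluating at a point where $Tu/u=\rho$ and taking $m^k$-th roots, we obtain the bound for $N(u)$.

For b), fix $n\ge1$. On the cone $C=(0,\infty)\times[0,\infty)^{n+1}$, with coordinates $(\xi,y_0,\ldots,y_n)$, consider the vector field

$$\Psi(\xi,y)=(\xi^m,\,0,\,y_0^m,\ldots,y_{n-1}^m).$$

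We construct a convex homogeneous first integral of $\Psi$.

Firstly, the $y$-components of the flow of $\Psi$ are

$$P_0(t,y)=y_0,\qquad P_k(t,y)=y_k+\int_0^t|P_{k-1}(\tau,y)|^m\,d\tau .$$

These formulas define $C^1$ functions for all real $t$ and $y$. By induction, for $t\ge0$ each $P_k(t,\cdot)$ is non-negative, convex and non-decreasing in every variable on $[0,\infty)^{n+1}$, and

$$P_k(t,\lambda y)=\lambda P_k(\lambda^{m-1}t,y),\qquad\lambda>0.\tag{7}$$

Secondly, the $\xi$-component of the flow blows up after the time $\xi^{1-m}/(m-1)$. Let $V$ be the value of the last component at that moment. By (7),

$$V(\xi,y)=P_n\Big(\frac{\xi^{1-m}}{m-1},\,y\Big)=\xi\,P_n\Big(\frac1{m-1},\,\frac y\xi\Big).$$

The first expression is constant along the trajectories, so $\nabla V\cdot\Psi=0$ on $C$. The second is the perspective of a convex function, so $V$ is convex and positively homogeneous of degree one on $C$.

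Thirdly, if $y_k=r$ and the other coordinates of $y$ vanish, induction gives $P_{k+i}(t,y)=c_i\,r^{m^i}((m-1)t)^{d_i}$. Hence $V(e)=c_n$ for $e=(1,1,0,\ldots,0)$. By monotonicity, on all of $C$,

$$V(\xi,y)\ge c_{n-k}\,\xi\,(y_k/\xi)^{m^{n-k}},\qquad0\le k\le n.\tag{8}$$

Finally, the function $Z=(x,u,Tu,\ldots,T^nu)$ takes values in $C$ and satisfies $Z=ue+\mathcal G(a\Psi(Z))$. Lemma 1 gives

$$V(Z)\le c_n\,u.\tag{9}$$

By (8) with $k=n$, we have $T^nu\le c_nu$. Since $u\le x$, (8) and (9) also give

$$T^ku/x\le(c_n/c_{n-k})^{1/m^{n-k}}.$$

As $n\to\infty$, the right-hand side tends to $\nu^{m^k}/\nu$. □

The corresponding statement for weights is the following.

**Lemma 3.**

*a) If $w\ge u$ is continuous and $Tw\le\kappa w$, then $\kappa\ge(1-1/m)\rho$.*

*b) If $x=u+Tx$, then $w=\max\{u,\,m^{-1/(m-1)}x\}$ satisfies $Tw\le w/m$.*

*Proof.* For a), apply (5) with $v=Tw/\kappa$, $\sigma=0$ and $\varphi(r)=\int_0^r\max\{1,t\}^{-m}dt$. Since $\varphi<m/(m-1)$ and $\max\{u,v\}\le w$,

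$$\frac m{m-1}\,u\ge\frac1\kappa\,\mathcal G\Big(\frac{a\,w^mu^m}{\max\{u,v\}^m}\Big)\ge\frac{Tu}\kappa .$$

For b), put $\lambda=m^{-1/(m-1)}$ and $\varphi(r)=\int_1^r\max\{1/t,\lambda\}^m\,dt$ for $r>0$. This function is concave and increasing, with $\varphi(1/\lambda)=1/m$, and $\varphi(r)=\lambda r/m$ for $r\ge1/\lambda$. Then (5) with $v=x$ and $\sigma=1$ gives $Tw\le u\,\varphi(x/u)\le w/m$. □

We now build norms from orbits, as is classical for linear operators [10]. Related function norms appear in [8].

**Lemma 4.** *Let $A$ be a bounded positive linear operator on $C[0,1]$ and $Sh=A(|h|^m)$.*

*a) For each continuous $w>0$,*

$$\|h\|_{S,w}=\sup_{k\ge0}\big\|(S^kh)/w\big\|_\infty^{1/m^k}$$

*is a lattice norm equivalent to the max-norm. It satisfies $|h|\le\|h\|_{S,w}\,w$ and $\|Sh\|_{S,w}\le\|h\|_{S,w}^m$.*

*b) If a lattice norm satisfies $\|Sh\|\le\kappa\|h\|^m$ for all $h$, then $\|A(|x|^{m-2}|yz|)\|\le\kappa\|x\|^{m-2}\|y\|\|z\|$ for all $x,y,z$.*

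*Proof.* For each $s$, the function $h\mapsto|S^kh(s)|$ is convex, homogeneous of degree $m^k$ and non-decreasing in $|h|$, by induction on $k$. So $\|\cdot\|_{S,w}$ is the gauge of the symmetric convex set $\{h:|S^kh|\le w\text{ for all }k\ge0\}$, and it is monotone in $|h|$.

This set lies in $\{|h|\le w\}$. It contains $\{\|h\|_\infty\le r\}$ whenever $r\le\min w$ and $\|A1\|_\infty r^{m-1}\le1$. Hence the gauge is an equivalent norm. Shifting the index $k$ gives the last inequality of a).

For b), we may suppose $\|x\|=\|y\|=\|z\|=1$. The function $v=((m-2)|x|+|y|+|z|)/m$ has norm at most $1$, and $|x|^{m-2}|yz|\le v^m$ by the arithmetic–geometric mean inequality. □

Suppose that $b=0$ and that an equivalent lattice norm satisfies $\|Th\|\le\kappa\|h\|^m$. We use it in both $X$ and $Y$, with $\Omega=X$, $x_0=0$, $t_0=0$ and $\beta=1$. By Lemma 4b we may take $\omega(r)=m(m-1)\kappa r^{m-2}$, so that $f(t)=\varepsilon\|u\|-t+\kappa t^m$. By (4), conditions $(C_1)$–$(C_4)$ then hold whenever

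$$\varepsilon\|u\|\le\mu\,\kappa^{-1/(m-1)}.\tag{10}$$

The last lemma goes in the opposite direction, and the norms in it need not be lattice norms.

**Lemma 5.** *If $(C_1)$–$(C_4)$ hold for (2) at $x_0=0$, with any equivalent norms in $X$ and $Y$, then there is $R>0$ such that, in the norm of $X$,*

$$\varepsilon\|u\|+\sup_{\|h\|\le R}\|Q(h)\|\le R.\tag{11}$$

*Moreover, (11) implies $\varepsilon N(u)\le\mu$.*

*Proof.* Let $R=t^*-t_0$ and $\|h\|<R$. As a map, $\Gamma_0$ is the identity, so Taylor's formula gives $Q(h)=-\Gamma_0\int_0^1F''(\tau h)h^2(1-\tau)\,d\tau$. Since $f(t^*)=0$,

$$\|Q(h)\|\le\beta\int_0^1\omega(t_0+\tau R)\,R^2(1-\tau)\,d\tau=R-\eta .$$

As $\varepsilon\|u\|\le\eta$ and $Q$ is continuous, (11) follows.

Now assume (11) and put $\vartheta=\varepsilon\|u\|/R$, which lies in $(0,1)$. The map $Q/(1-\vartheta)$ sends the closed ball of radius $R$ into itself, so the orbit of $\varepsilon u/\vartheta$ under this map is uniformly bounded. Since $Q\ge T$ and $T$ is monotone on non-negative functions, this orbit dominates the orbit under $T/(1-\vartheta)$, which is

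$$(\varepsilon/\vartheta)^{m^k}(1-\vartheta)^{-d_k}\,T^ku .$$

Taking $m^k$-th roots, we obtain $\varepsilon N(u)\le\vartheta(1-\vartheta)^{1/(m-1)}\le\mu$. □

Observe that (11) also follows, by one integration, from any hypothesis of the form

$$\|\Gamma_0F(0)\|\le\psi(0),\qquad\|\Gamma_0(F'(x)-F'(0))\|\le\psi'(\|x\|)+1\ \text{ for }\|x\|<R,\qquad\psi(R)=0 .$$

This covers the majorant conditions of [5, 12].

With these lemmas we can compare the ranges of $\varepsilon$.

**Theorem 6.** *For equation (2) and the starting point $x_0=0$, we have $\varepsilon^*\le\bar\varepsilon$ and*

$$\varepsilon_j\le\theta_j\,\bar\varepsilon,\qquad j=1,2,3.\tag{12}$$

*If $b=0$, then in addition $\varepsilon_1=\theta_1\bar\varepsilon$, $\varepsilon_3=\mu/N(u)$, and*

$$\varepsilon_j\ge\theta_j\,\varepsilon^*,\qquad j=1,2,3.\tag{13}$$

*Proof.* We begin with the upper bounds. A solution of (2) is a supersolution of the equation with $b=0$, which is therefore solvable. Lemma 2b with $k=1$, applied to $\varepsilon u$, gives $(m-1)\varepsilon^{m-1}\rho\le1$. Thus $\varepsilon^*\le\bar\varepsilon$.

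By Lemmas 5 and 2a,

$$\varepsilon_3\le\mu/N(u)\le\theta_3\,\bar\varepsilon .$$

Suppose next that (11) holds in a norm $\|h/w\|_\infty$. After rescaling $w$ and $R$, we may assume $\|u/w\|_\infty=1$, so that $w\ge u$. With $\kappa=\|Tw/w\|_\infty$ and $h=Rw$, inequality (11) gives $\varepsilon+\kappa R^m\le R$. Hence $\varepsilon\le\mu\kappa^{-1/(m-1)}$ by (4). If $w=u$, then $\kappa=\rho$ and we obtain (12) for $j=1$. In general $\kappa\ge(1-1/m)\rho$ by Lemma 3a, and we obtain (12) for $j=2$.

From now on, let $b=0$. The norm $\|h/u\|_\infty$ satisfies $\|Th\|\le\rho\|h\|^m$, so (10) gives $\varepsilon_1\ge\theta_1\bar\varepsilon\ge\theta_1\varepsilon^*$.

If $\lambda>N(u)$, the functions $T^k(u/\lambda)=\lambda^{-m^k}T^ku$ are bounded by some constant $w$. Then $\|u\|_{T,w}\le\lambda$, and (10) with $\kappa=1$ gives $\varepsilon_3\ge\mu/\lambda$. Therefore $\varepsilon_3=\mu/N(u)$.

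It remains to prove (13) for $j=2,3$. Let $x^*$ solve (2) for a value $\varepsilon'$ of the parameter. We apply Lemmas 2 and 3 with $\varepsilon'u$ in place of $u$.

For the weight $w$ of Lemma 3b, we have $\|\varepsilon'u/w\|_\infty\le1$ and may take $\kappa=1/m$. So (10) holds for $\varepsilon\le\theta_2\varepsilon'$.

For $S=\nu^{1-m}T$, the second inequality of (6) says that

$$S^k(\varepsilon'u)=\nu^{1-m^k}\,T^k(\varepsilon'u)\le x^*,\qquad k\ge0 .$$

Hence, in the norm $\|\cdot\|_{S,x^*}$,

$$\|\varepsilon'u\|\le1,\qquad\|Th\|\le\nu^{m-1}\|h\|^m,\qquad|h|\le\|h\|\,x^*.\tag{14}$$

So (10) holds for $\varepsilon\le\theta_3\varepsilon'$. Taking the supremum over $\varepsilon'$ completes the proof. □

For $b=0$, since $\theta_3\varepsilon^*\le\varepsilon_3\le\varepsilon^*$, we obtain the bounds $\mu\le\varepsilon^*N(u)\le\nu$ announced in the introduction. Note also that $\varepsilon_3$ is approached by the norms $\|\cdot\|_{T,w}$ with constant $w$, which require no knowledge of a solution.

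The third property in (14) allows us to treat the exponents of [4]. In this case the norm that we construct does depend on a solution.

**Theorem 7.** *For equation (2) with $m=2$, $p\in(0,1]$ and any $b\ge0$, and for $x_0=0$, we have $\varepsilon_3\ge0.515\,\varepsilon^*$.*

*Proof.* Let $x^*$ solve (2) for the value $\varepsilon'$, and put $\tilde a=a+b\,(x^*)^p$. Then $x^*$ solves the quadratic equation $x=\varepsilon'u+\mathcal G(\tilde ax^2)$. We give $X$ and $Y$ the norm (14) associated with this equation. Since $|x|\le\|x\|x^*$,

$$|F''(x)(yz)|\le\max\{2,\,(2+p)(1+p)\|x\|^p\}\ \mathcal G(\tilde a|yz|).$$

By Lemma 4b, condition $(C_3)$ holds in $X$ with $\omega(r)=\nu\max\{2,(2+p)(1+p)r^p\}$, where $\nu<0.389$.

The concavity of $p\mapsto\log((2+p)(1+p))$ gives $(2+p)(1+p)\ge2\cdot3^p$. Therefore

$$\omega(r)/\nu\le(2+p)(1+p)r^p+2\max\{0,\,1-(3r)^p\}.$$

For $t=6/7$, it follows that

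$$\frac1\nu\int_0^t(t-r)\,\omega(r)\,dr\le t^{2+p}+\frac{2tp}{3(1+p)}-\frac p{9(2+p)}\le\frac{36}{49}\Big(1-\frac p7\Big)+\frac{4p}{7(1+p)}-\frac p{27}.$$

The last expression increases on $[0,1]$, since its derivative is at least $\frac17-\frac{36}{343}-\frac1{27}>0$. At $p=1$ it is less than $0.879$.

With $t_0=0$, $\beta=1$ and $\eta=\varepsilon/\varepsilon'\le0.515$, we then have

$$f(6/7)<0.515-\tfrac67+0.389\cdot0.879<0 .$$

So $(C_4)$ holds, and we take the supremum over $\varepsilon'$. □

For quadratic equations $F''$ is constant. With $\omega=K$ and $\Omega=X$, condition $(C_4)$ is Kantorovich's inequality $K\beta\eta\le1/2$. Here the argument extends to other starting points, among them $x_0=\tau\varepsilon u$ with $0\le\tau<1$.

**Corollary 8.** *Let $m=2$ and $b=0$, and suppose that (2) has a solution $x^*$. Let $x_0$ be continuous, with $0\le x_0<x^*$, and such that $-F(x_0)$ is concave and strictly positive. Then there are equivalent norms in $X$ and $Y$ for which $(C_1)$, $(C_2)$ and $\|F''\|\le K$ hold with*

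$$K\beta\eta\le2\prod_{k\ge1}(2^k-1)^{-1/2^k}=0.776\ldots$$

*Proof.* Put $v=-F(x_0)$ and $w=x^*-x_0$. Then

$$F'(x_0)w=w-\mathcal G(2ax_0w)=v+Tw>0 .$$

So the positive operator $h\mapsto\mathcal G(2ax_0h)$ has norm less than one for $\|h/w\|_\infty$, and $\Gamma_0$ exists and is positive. With $\tilde u=\Gamma_0v\ge v$ and $\tilde T=\Gamma_0T$, we have $w=\tilde u+\tilde Tw$.

In the notation of the proof of Lemma 2, the function $Z=(w,\tilde u,\tilde T\tilde u,\ldots,\tilde T^n\tilde u)$ satisfies

$$Z=ve+\mathcal G\big(a\Psi(Z)+2ax_0Z\big).$$

We apply Lemma 1 with $v$ in place of $u$. Since $\nabla V(Z)\cdot Z=V(Z)$, it gives $F'(x_0)V(Z)\le c_nv$, and hence $V(Z)\le c_n\tilde u$. This is the analogue of (9), and (8) yields $\tilde T^k\tilde u\le\nu^{2^k-1}w$ as before.

Give $X$ the norm $\|\cdot\|_{\tilde T/\nu,\,w}$ and $Y$ the norm $\|\Gamma_0\,\cdot\,\|_X$. By Lemma 4, we may take $\beta=\eta=1$ and $K=2\nu$. □

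## §3. Application to particular equations (2)

We first show that one family of equations makes all three constants in (13) optimal. For $\delta>0$ and a fixed $\gamma\ge0$, consider

$$x(s)=\varepsilon+\int_0^1G(s,t)\,a_\delta(t)\left[|x(t)|^m+\gamma|x(t)|^{m+p}\right]dt,\qquad a_\delta(t)=\frac1{(t+\delta)^2}+\frac1{(1-t+\delta)^2}.\tag{15}$$

For $m=\gamma=2$, this has the nonlinearity $x^{2+p}+\frac12x^2$ of [4], with the kernel $2G(s,t)a_\delta(t)$.

**Theorem 9.** *For equation (15), $x_0=0$ and $j=1,2,3$,*

$$\limsup_{\delta\to0}\frac{\varepsilon_j}{\varepsilon^*}\le\theta_j .$$

*If $\gamma=0$, the limit exists and equals $\theta_j$. In particular, (3) holds.*

*Proof.* By Theorem 6, it suffices to prove that $\varepsilon^*/\bar\varepsilon\to1$. The function

$$g(s)=\mathcal Ga_\delta(s)=\log\frac{(s+\delta)(1-s+\delta)}{\delta(1+\delta)}$$

satisfies $(g')^2\le a_\delta=-g''$. Its maximum is $\rho=g(1/2)$, which tends to infinity as $\delta\to0$.

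Fix $\tau>1$ and put

$$z=\big[\tau(m-1)(\tau\rho-g)\big]^{-1/(m-1)}.$$

Then $z'=\tau z^mg'$, so that

$$-z''=\tau a_\delta z^m-m\tau^2z^{2m-1}(g')^2\ge\tau\,(1-m\tau z^{m-1})\,a_\delta z^m .$$

Moreover, $\|z\|_\infty^{m-1}=1/(\tau(\tau-1)(m-1)\rho)\to0$. For small $\delta$ we therefore have $-z''\ge a_\delta(z^m+\gamma z^{m+p})$.

Since $z(0)=z(1)=\tau^{-2/(m-1)}\bar\varepsilon$, the function $z$ is a supersolution of (15) for this value of $\varepsilon$. Hence $\tau^{-2/(m-1)}\bar\varepsilon\le\varepsilon^*\le\bar\varepsilon$ for small $\delta$, and $\tau>1$ is arbitrary. □

Two consequences follow. On the one hand, for $b=0$ and $u=1$, the gain of an arbitrary equivalent norm over the max-norm used in [4] satisfies

$$\frac{\varepsilon_3}{\varepsilon_1}\le\frac{\theta_3}{\theta_1}=\prod_{k\ge1}(1+m+\cdots+m^{k-1})^{1/m^k}.$$

By Theorem 9 this bound is sharp. For $m=2$ it equals $2.574\ldots$

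On the other hand, the constant $2\nu$ in Corollary 8 is the best possible. If it could be replaced by $h$, scaling $\varepsilon$ at $x_0=0$ would give $\varepsilon_3\ge\varepsilon^*/(2h)$ for every quadratic equation (2). Theorem 9 then forces $h\ge1/(2\theta_3)=2\nu$.

Finally, we illustrate the computation of $\varepsilon_3$ with the unweighted equation

$$x(s)=\varepsilon+\int_0^1G(s,t)\,x(t)^2\,dt.\tag{16}$$

Here $\rho=1/8$, so the max-norm gives $\varepsilon_1=2$. Put $q=s(1-s)\in[0,1/4]$. Differentiating $q^{n+1}$ twice, we find

$$\mathcal G1=\frac q2,\qquad\mathcal Gq^n=\frac{q^{n+1}}{(n+1)(4n+2)}+\frac n{4n+2}\,\mathcal Gq^{n-1}\quad(n\ge1).$$

It follows that $T^21=v/240$, where $v=q+q^2+2q^3$, and that

$$Tv=\frac{1033}{36036}\,v+\frac{1081}{18018}\,q^4+\frac{175}{2574}\,q^5+\frac{16}{429}\,q^6+\frac2{91}\,q^7 .$$

The quotient $Tv/v$ increases with $q$, and its extreme values give $0.0286\,v\le Tv\le0.0296\,v$. By iteration, $0.0286\le N(v)\le0.0296$. Since $N(1)^4=N(v)/240$ and $\varepsilon_3=1/(4N(1))$, we obtain

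$$2.37<\varepsilon_3<2.393 .$$

For $z=2.4+10q+8q^2$, the same recurrence gives

$$Tz\le9.81q+6.93q^2+5.86q^3+3.12q^4+0.72q^5\le9.81q+8.61q^2\le10q+8q^2 .$$

So $z$ is a supersolution for $\varepsilon=2.4$. A change of norm thus extends the range covered by $(C_1)$–$(C_4)$ from $\varepsilon\le2$ to beyond $2.37$. At $\varepsilon=2.4$, equation (16) still has a solution, but the conditions fail at $x_0=0$ in every equivalent norm.
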